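# Finite Length of Bounded Runs of the Bazaraa–Goode Algorithm for Convex or Definable Objective Functions

Claude

*Autonomous unpublished manuscript*

Bazaraa and Goode proved that each accumulation point of their algorithm for linearly constrained programs is a Kuhn–Tucker point of a slightly perturbed problem. We study the same algorithm, with a twice continuously differentiable objective function. Suppose that the iterates have an accumulation point near which this function is either convex or definable in an o-minimal structure, for instance real analytic. We show that the whole sequence then converges and that the path joining the iterates has finite length. No constraint qualification, strict complementarity, or second order condition is required. The definable case rests on a one-sided Łojasiewicz inequality for polyhedral cones. The convex case rests on a length criterion for sequences that need not be self-contracted. We also show that on every bounded run, convergent or not, the first trial step size is eventually always accepted.

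## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{P:}\quad \text{minimize } f(x)\quad\text{subject to } Ax\le b.$$

Here $f$ is twice continuously differentiable on $R^n$ with Hessian $H$, the matrix $A$ has rows $a_1^t,\dots,a_l^t$, and all norms are Euclidean.

Bazaraa and Goode [4] project the negative gradient on the cone defined by the constraints whose slack is at most a fixed number $c>0$. They choose the step by combining an estimate of Mukai [15] with the rule of Armijo [2]. Their main result [4, Theorem 3.1] says that accumulation points are $c$-KT points, as defined in Section 2. Convergence of the whole sequence is not proved there. It is assumed, together with second order sufficiency conditions, in order to show that one trial step eventually suffices [4, Theorem 4.2].

Three approaches are known for proving that the iterates of a descent method converge. The first uses generalized convexity and a Fejér inequality, as in Kiwiel and Murty [12]. See also Xue [16], who treats another least distance procedure of Bazaraa and Goode. A Fejér inequality alone does not bound the length of the path.

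The second approach uses the Łojasiewicz inequality and its extensions by Kurdyka [13] and by Bolte, Daniilidis, Lewis, and Shiota [6]. It gives finite length; see Absil, Mahony, and Andrews [1] and Attouch, Bolte, and Svaiter [3]. These theorems require the steps to be controlled by the slope of one fixed function, and they produce a critical point of that function. Here the limit need not be a Kuhn–Tucker point of P. It is a Kuhn–Tucker point of a perturbed problem which depends on the limit itself, and which the iterates may approach from outside its feasible set.

The third approach is for convex functions, which need not satisfy any inequality of Łojasiewicz type [7]. Manselli and Pucci [14] and Daniilidis, David, Durand-Cartagena, and Lemenant [8] bounded the length of self-contracted curves. Gupta, Balakrishnan, and Ramdas [10] and Böhm and Daniilidis [5] obtained finite length for gradient and proximal gradient methods by proving self-contractedness. They need step sizes at most $1/L$, where $L$ is a Lipschitz constant of $\nabla f$, or backtracking that enforces the corresponding quadratic upper bound. The algorithm of [4] enforces neither condition. Moreover, later iterates may lie outside the cone used at an earlier iterate.

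In this paper the algorithm is left unchanged. We prove that if the iterates have an accumulation point $x^*$, and $f$ is definable or convex near $x^*$, then

$$\sum_i\|x_{i+1}-x_i\|<\infty\qquad\text{and}\qquad x_i\to x^*.$$

Our length criterion also gives finite length for the gradient projection method on solvable convex problems, for every constant step size below $2/L$. To our knowledge, this was previously available only up to $1/L$.

Section 2 recalls the algorithm. Sections 3 and 4 treat definable and convex functions, respectively. Section 5 replaces both hypotheses of [4, Theorem 4.2] by boundedness of the iterates.

## 2. STATEMENT OF THE ALGORITHM

Write

$$s_j(x)=b_j-a_j^tx,\qquad I(x)=\{j:s_j(x)\le c\},\qquad C(x)=\{w:a_j^tw\le0\text{ for }j\in I(x)\}.$$

The algorithm of [4] is as follows.

*Step 0.* Fix positive numbers $c,z,\delta_0,\varepsilon$ and a feasible point $x_0$. Put $i=0$.

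*Step 1.* Let $w_i$ minimize $\nabla f(x_i)^tw+\frac12z\|w\|^2$ over $C(x_i)$. Stop if $w_i=0$.

*Step 2.* Let $\beta_i$ be the largest $\beta\in[0,1]$ for which $x_i+\beta w_i$ is feasible. Put $d_i=\beta_iw_i$.

*Step 3.* Put

$$\pi_i=-\nabla f(x_i)^td_i,\qquad \Delta_i=\varepsilon^{-2}\,[f(x_i+\varepsilon d_i)+f(x_i-\varepsilon d_i)-2f(x_i)].$$

If

$$\Delta_i\ge\delta_i\|d_i\|^2,\tag{2.1}$$

put $\lambda_i=\pi_i/\Delta_i$ and $\delta_{i+1}=\delta_i$. Otherwise put $\lambda_i=1$ and $\delta_{i+1}=\delta_i/2$.

*Step 4.* Put $\alpha_i=\min\{1,\lambda_i\}$. Let $k_i$ be the least integer $k\ge0$ with

$$f(x_i+2^{-k}\alpha_id_i)-f(x_i)\le-\tfrac13\,2^{-k}\alpha_i\pi_i.\tag{2.2}$$

Put $x_{i+1}=x_i+2^{-k_i}\alpha_id_i$, increase $i$ by one, and return to Step 1.

The following remarks fix the notation used below.

1. Let $v(x)$ be the projection of $-\nabla f(x)$ on $C(x)$, and let $v_i=v(x_i)=zw_i$. By the optimality conditions for the projection,

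$$-\nabla f(x_i)=v_i+u_i,\qquad u_i\in N_i:=\operatorname{cone}\{a_j:j\in B_i\},\tag{2.3}$$

where $B_i=\{j\in I(x_i):a_j^tv_i=0\}$. In particular, $-\nabla f(x_i)^tv_i=\|v_i\|^2$, and $-\nabla f(x_i)^ty\le v_i^ty$ for $y\in C(x_i)$. Also, $\|v(x)\|$ is the distance from $-\nabla f(x)$ to $\operatorname{cone}\{a_j:j\in I(x)\}$.

2. Put $f_i=f(x_i)$ and $e_i=x_{i+1}-x_i$. Then $e_i=t_iv_i$ with $0<t_i\le1/z$. From (2.2) and Remark 1,

$$f_i-f_{i+1}\ge\tfrac13\|v_i\|\,\|e_i\|\ge\tfrac z3\|e_i\|^2,\qquad \pi_i\ge z\|d_i\|^2.\tag{2.4}$$

3. If $j\in I(x_i)$, then $s_j(x_{i+1})\ge s_j(x_i)$. Equality holds for $j\in B_i$, so $B_i\subset I(x_{i+1})$.

**DEFINITION 2.1** [4]. A feasible point $x^*$ is a *$c$-KT point* if $v(x^*)=0$.

Such a point is a Kuhn–Tucker point of the problem obtained from P by replacing $b_j$ with $a_j^tx^*$ for $j\in I(x^*)$. For this algorithm the perturbation cannot be removed: when minimizing $x$ subject to $x\ge0$, it stops at $x_0=c/2$.

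A finite run ends at a $c$-KT point, so from now on the run is assumed infinite. Then $e_i\ne0$ for all $i$. If $x^*$ is an accumulation point, (2.4) shows that $f_i$ decreases strictly to $f(x^*)$ and that $\sum\|e_i\|^2<\infty$. The letter $K$ denotes positive constants that do not depend on the iteration indices and may change from line to line.

## 3. CONVERGENCE FOR DEFINABLE FUNCTIONS

Theorem 3.1 gives finite length for definable $f$. Its proof uses three lemmas. The first two hold for every $f$ of class $C^2$.

**LEMMA 3.1.** *If $x^*$ is an accumulation point of $\{x_i\}$, then $x^*-x_i\in C(x_i)$ for all large $i$.*

*Proof.* Fix $j$ and let $c_j=\min\{c,\liminf_i s_j(x_i)\}$. Then $s_j(x^*)\ge c_j$. It suffices to show that, for large $i$, $j\in I(x_i)$ implies $s_j(x_i)\le c_j$. This is clear if $c_j=c$.

Suppose that $c_j<c$. Choose $i_0$ so that $|a_j^te_i|<(c-c_j)/2$ for $i\ge i_0$. After $i_0$, a slack exceeding $c$ stays above $(c+c_j)/2$ at the next step. By Remark 3, a slack not exceeding $c$ does not decrease. So if $s_j(x_i)>c$ for some $i\ge i_0$, all later slacks exceed $(c+c_j)/2$. This contradicts the definition of $c_j$.

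Hence $j\in I(x_i)$ for all $i\ge i_0$. Thus $s_j(x_i)$ is nondecreasing from $i_0$ on, and its limit is $c_j$. ∎

**LEMMA 3.2.** *If $\{x_i\}$ is bounded, there is $\tau>0$ with $t_i\ge\tau$ for all $i$. Moreover, $v_i\to0$, $d_i\to0$, $\beta_i=1$ for large $i$, and every accumulation point is a $c$-KT point.*

*Proof.* The vectors $w_i$ are bounded. If $\beta_i<1$, then $a_j^td_i=s_j(x_i)>c$ for some $j\notin I(x_i)$. Hence $\beta_i$ is bounded away from zero.

Let $L>0$ bound $\|H\|$ on a ball containing all the points $x_i$, $x_i+d_i$, and $x_i\pm\varepsilon d_i$. Then $\Delta_i\le L\|d_i\|^2$, so $\alpha_i\ge\min\{1,z/L\}$ by (2.4). For $0<\alpha\le1$,

$$f(x_i+\alpha d_i)-f_i\le-\alpha\pi_i\Big(1-\frac{\alpha L}{2z}\Big).$$

Thus every trial value $\alpha\le4z/(3L)$ is accepted. It follows that $2^{-k_i}\alpha_i\ge\min\{1,2z/(3L)\}$, which gives $\tau$.

Since $e_i\to0$, we obtain $v_i\to0$ and $d_i\to0$. The inequality $a_j^td_i>c$ then fails for large $i$, so $\beta_i=1$.

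Finally, let $x^*$ be an accumulation point. For $x_i$ near $x^*$ we have $I(x_i)\subset I(x^*)$. Remark 1 then gives $\|v(x^*)\|\le\|v_i\|+\|\nabla f(x_i)-\nabla f(x^*)\|$, and so $v(x^*)=0$. ∎

We say that $f$ is *definable near* $x^*$ if its restriction to some ball about $x^*$ is definable in an o-minimal expansion of the real field. Real analytic and semialgebraic functions have this property. We use the following facts; see van den Dries and Miller [9].

(a) Sets and functions built from definable ones by first order formulas, including derivatives, are definable. A definable subset of $R$ is a finite union of points and intervals.

(b) A definable real function on $(0,\eta)$ is $C^1$ and monotone, possibly constant, on some smaller interval $(0,\eta')$.

(c) A definable family of nonempty sets has a definable selection.

(d) Semialgebraic functions, and analytic functions restricted to compact balls, are definable in one structure, $R_{\rm an}$. In that structure a positive definable function of $r$ is asymptotic to $ar^\theta$ as $r\downarrow0$, for some $a>0$ and rational $\theta$.

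The next lemma reduces to Kurdyka's inequality [13] when $C=R^n$. The curve of least slope in its proof is the classical device of [13] and [7]. The additional difficulty is that the multipliers are not part of the slope. They are controlled by (3.3), an estimate in the spirit of the Bochnak–Łojasiewicz inequality.

**LEMMA 3.3.** *Let $f$ be definable near $x^*$. Let $C=\{w:a_j^tw\le0,\ j\in I\}$ for an index set $I$, and let $v_C(x)$ be the projection of $-\nabla f(x)$ on $C$. Then there are $\rho,\eta>0$ and a continuous nondecreasing function $\psi:(0,\eta)\to(0,\infty)$, with $\int_0^\eta dr/\psi(r)<\infty$, such that*

$$\|v_C(x)\|\ge\psi\big(f(x)-f(x^*)\big)\tag{3.1}$$

*whenever $x^*-x\in C$, $\|x-x^*\|\le\rho$, and $0<f(x)-f(x^*)<\eta$. If $f$ is analytic or semialgebraic near $x^*$, one may take $\psi(r)=\kappa r^\theta$ with $\kappa>0$ and $\frac12<\theta<1$.*

*Proof.* Assume that $x^*=0$ and $f(0)=0$. The condition $x^*-x\in C$ becomes $a_j^tx\ge0$ for $j\in I$. At each point write $-\nabla f=v_C+\sum_{j\in I}\mu_ja_j$ with $\mu_j\ge0$. Along a differentiable curve $\gamma$, with $\sigma_j=a_j^t\gamma$, we have

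$$(f\circ\gamma)'=-v_C(\gamma)^t\gamma'-\sum_{j\in I}\mu_j\sigma_j'.\tag{3.2}$$

We first show that there is $\rho>0$ such that

$$\sum_{j\in I}\mu_j\,a_j^tx\le4\|x\|\,\|v_C(x)\|\qquad\text{if }-x\in C,\quad\|x\|\le\rho,\quad f(x)\ge0.\tag{3.3}$$

The left side equals $-(\nabla f(x)+v_C(x))^tx$. It is therefore definable and independent of the choice of multipliers.

Suppose that no such $\rho$ exists. By (a)–(c), there is a definable $C^1$ curve $\gamma(s)$ of points violating the inequality, with $-\gamma(s)\in C$, $f(\gamma(s))\ge0$, and $\|\gamma(s)\|=s$ for small $s>0$.

By (b), each component of $\gamma'$ has a limit at $0$. By the mean value theorem, it is the limit of the corresponding component of $\gamma(s)/s$. Hence $\|\gamma'\|\le2$ for small $s$.

The functions $f(\gamma(s))$ and $\sigma_j(s)/\sqrt s$ are definable and nonnegative, and they tend to zero with $s$. So they are nondecreasing for small $s$. Thus $(f\circ\gamma)'\ge0$ and $\sigma_j'\ge\sigma_j/(2s)$. Now (3.2) gives

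$$\sum_j\mu_j\sigma_j\le2s\sum_j\mu_j\sigma_j'\le4s\|v_C(\gamma(s))\|.$$

This contradiction proves (3.3).

Take $\rho$ so small that $f$ is definable on the closed ball of radius $\rho$. Let $X=\{x:-x\in C,\ \|x\|\le\rho\}$, a compact convex set. If $f\le0$ on $X$, there is nothing to prove. Otherwise, for small $r>0$, put

$$m(r)=\min\{\|v_C(x)\|:x\in X,\ f(x)=r\},$$

and let $\gamma(r)$ be a definable selection of minimizers. Near $0$ the curve $\gamma$ is $C^1$ with bounded monotone components. Hence $\|\gamma'\|$ is integrable near $0$, and $\gamma(r)$ has a limit $\bar x\in X$. The point $\bar x$ need not be $0$.

Let $j\in I$. If $a_j^t\bar x=0$, then $\sigma_j\ge0$ tends to zero, so $\sigma_j'\ge0$ for small $r$. If $a_j^t\bar x>0$, then $\sigma_j\ge\frac12a_j^t\bar x$ for small $r$. All terms on the left of (3.3) are nonnegative, so in this case $\mu_j\le8\rho\,m(r)/a_j^t\bar x$.

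Since $(f\circ\gamma)'=1$, substitution in (3.2) yields

$$1\le K\,m(r)\,\|\gamma'(r)\|\qquad\text{for small }r.$$

Therefore $m>0$ and $1/m$ is integrable near $0$. By (b), $m$ is continuous and monotone there. Take $\psi=m$ if $m$ is nondecreasing, and take a positive constant otherwise.

In the analytic or semialgebraic case, (d) gives $m(r)\sim ar^\theta$, and integrability forces $\theta<1$. For $r\le1$, increasing $\theta$ only weakens (3.1). ∎

**THEOREM 3.1.** *Suppose that $\{x_i\}$ has an accumulation point $x^*$ and that $f$ is definable near $x^*$. Then $\sum_i\|x_{i+1}-x_i\|<\infty$, the sequence converges to $x^*$, and $x^*$ is a $c$-KT point. If $f$ is analytic or semialgebraic near $x^*$, then also $\|x_i-x^*\|=O(i^{-p})$ for some $p>0$.*

*Proof.* Only finitely many cones $C(x)$ exist. Taking minima, we obtain $\rho$, $\eta$, and $\psi$ for which Lemma 3.3 holds for all of them. Put $r_i=f_i-f(x^*)$ and $\varphi(r)=\int_0^rds/\psi(s)$.

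Let $i$ be large and $\|x_i-x^*\|\le\rho$. By Lemma 3.1, inequality (3.1) applies at $x_i$ with $C=C(x_i)$. Together with (2.4), it gives

$$\|e_i\|\le\frac{3(r_i-r_{i+1})}{\psi(r_i)}\le3[\varphi(r_i)-\varphi(r_{i+1})].\tag{3.4}$$

Choose a large $i_1$ with $\|x_{i_1}-x^*\|+3\varphi(r_{i_1})<\rho$. By induction, all later iterates remain within $\rho$ of $x^*$ and satisfy (3.4). So the length is finite, $x_i\to x^*$, and $\|x_i-x^*\|\le3\varphi(r_i)$ for $i\ge i_1$. Lemma 3.2 shows that $x^*$ is a $c$-KT point.

Now let $\psi(r)=\kappa r^\theta$ with $\frac12<\theta<1$. By (2.4) and Lemma 3.2, $r_i-r_{i+1}\ge\frac13\tau\kappa^2r_i^{2\theta}$ for large $i$. Hence

$$r_{i+1}^{1-2\theta}-r_i^{1-2\theta}\ge\tfrac13(2\theta-1)\tau\kappa^2.$$

Thus $r_i=O(i^{-1/(2\theta-1)})$, and the last assertion holds with $p=(1-\theta)/(2\theta-1)$. ∎

## 4. CONVERGENCE FOR CONVEX FUNCTIONS

Theorem 4.1 gives finite length for convex $f$. Lemma 4.1 is a criterion for finite length, and Lemmas 4.2–4.5 verify it for the algorithm. For $i\le k$, write

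$$S_{ik}=\sum_{i\le m<k}\|e_m\|,\qquad E_{ik}=\sum_{i\le m<k}\|e_m\|^2.$$

The proof of the criterion follows the mean width idea of [14] and [8]. Self-contractedness is replaced by (4.1), which permits an error with an arbitrarily large constant $M$.

**LEMMA 4.1.** *Let $\{x_i\}$ be any bounded sequence in $R^n$, with $e_i=x_{i+1}-x_i$. Suppose that there are $\kappa>0$ and $M\ge0$ such that*

$$e_i^t(x_k-x_i)\ge\kappa E_{ik}-M\|e_i\|^2\qquad\text{for all }i<k.\tag{4.1}$$

*Then $\sum_i\|e_i\|<\infty$.*

*Proof.* If some $e_i$ is zero, (4.1) makes the sequence constant from then on. So assume that all $e_i\ne0$. Taking $k=i+2$ gives

$$\kappa\|e_{i+1}\|^2\le(1+M)\|e_i\|^2+\|e_i\|\|e_{i+1}\|.$$

Hence $\|e_{i+1}\|\le\Lambda\|e_i\|$ for a constant $\Lambda\ge1$.

For $h<m$, (4.1) implies

$$\|x_m-x_{h+1}\|^2\le\|x_m-x_h\|^2+(1+2M)\|e_h\|^2.$$

Let $i<k\le m$, $y=x_k-x_i$, and $y'=x_m-x_i$. Sum the last inequality over $i\le h<k$ and use (4.1) again. This gives

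$$\|y\|^2-2y^ty'\le(1+2M)E_{ik}\le\frac{1+2M}{\kappa}\big(\|e_i\|\|y\|+M\|e_i\|^2\big).$$

So there is $R\ge1$, depending only on $\kappa$ and $M$, such that $\|y\|\ge R\|e_i\|$ implies $y^ty'\ge0$.

For fixed $i$, call a vector $y=x_k-x_i$ with $k>i$ *long* if $\|y\|\ge R\|e_i\|$. The normalized long vectors have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their closed convex hull has norm at least $(n+1)^{-1/2}$. Normalizing the point of least norm gives a unit vector $\xi$ with

$$\xi^ty\ge(n+1)^{-1/2}\|y\|\qquad\text{for every long }y.$$

If there is no long vector, let $\xi$ be any unit vector.

Fix an integer $N\ge4(M+1)/\kappa$. Call $i$ *regular* if $\|e_h\|>\frac12\|e_i\|$ for $i\le h<i+N$. Let $i$ be regular, $k\ge i+N$, and $y=x_k-x_i$. By (4.1), $e_i^ty\ge\|e_i\|^2$, and so $\|y\|\ge\|e_i\|$. Put

$$\zeta=\frac{e_i}{\|e_i\|}+\frac{\xi}{2R},\qquad \chi=\frac1{2R\sqrt{n+1}}.$$

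If $y$ is long, then $\zeta^ty\ge\chi\|y\|$. If it is not, then $\zeta^ty\ge\frac12\|e_i\|\ge\chi\|y\|$.

Let $U$ be a finite set that is $\chi/2$-dense in the ball of radius 2 about the origin. Some $u\in U$ lies within $\chi/2$ of $\zeta$. It satisfies $u^t(x_k-x_i)\ge\frac12\chi\|e_i\|$ for all $k\ge i+N$. Define

$$W_i=\sum_{u\in U}\ \inf_{k\ge i}u^tx_k.$$

Each term is nondecreasing in $i$ and bounded. We have shown that

$$W_{i+N}-W_i\ge\tfrac12\chi\|e_i\|\qquad\text{if }i\text{ is regular}.$$

Finally, define indices $i_0=0<i_1<\cdots$ as follows. If $i_q$ is regular, put $i_{q+1}=i_q+N$. Otherwise choose $i_{q+1}\in(i_q,i_q+N)$ with $\|e_{i_{q+1}}\|\le\frac12\|e_{i_q}\|$. In both cases,

$$\|e_{i_{q+1}}\|\le\tfrac12\|e_{i_q}\|+\frac{2\Lambda^N}{\chi}\,(W_{i_{q+1}}-W_{i_q}).$$

Summing gives $\sum_q\|e_{i_q}\|<\infty$. The total length is at most $N\Lambda^N$ times this sum. ∎

We return to the algorithm. In view of Lemma 3.1, the Fejér argument of [12] applies.

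**LEMMA 4.2.** *If $x^*$ is an accumulation point and $f$ is quasiconvex on a ball about $x^*$, then $x_i\to x^*$.*

*Proof.* Let $i$ be large and let $x_i$ lie in the ball. Since $f(x^*)<f_i$, quasiconvexity, Lemma 3.1, and Remark 1 give

$$0\le-\nabla f(x_i)^t(x^*-x_i)\le v_i^t(x^*-x_i).$$

Hence $\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2+\|e_i\|^2$. Given a small $\rho>0$, choose a large $i_1$ with $\|x_{i_1}-x^*\|^2+\sum_{i\ge i_1}\|e_i\|^2<\rho^2$. By induction, all later iterates lie within $\rho$ of $x^*$. ∎

For Lemmas 4.3–4.5, assume that $f$ is convex near an accumulation point $x^*$. By Lemma 4.2, we may discard finitely many iterates and suppose the following. All iterates lie within $\rho$ of $x^*$, and on the ball of radius $3\rho$ about $x^*$ the function $f$ is convex with $\|H\|\le L$.

The function $g(x)=f(x)-\nabla f(x_i)^tx$ attains its minimum over the larger ball at $x_i$. That ball contains $x_k-\nabla g(x_k)/L$. Therefore $g(x_i)\le g(x_k)-\|\nabla g(x_k)\|^2/(2L)$. By (2.3) and (2.4), this yields

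$$\frac z3E_{ik}+\frac1{2L}\|\nabla f(x_k)-\nabla f(x_i)\|^2\le v_i^t(x_k-x_i)+u_i^t(x_k-x_i),\qquad i<k.\tag{4.2}$$

Since $B_i\subset I(x_{i+1})$, Remark 1 gives $\|v_{i+1}\|\le\|-\nabla f(x_{i+1})-u_i\|\le\|v_i\|+L\|e_i\|$. With Lemma 3.2, we obtain

$$\|v_i\|+\|v_{i+1}\|\le K\|e_i\|.\tag{4.3}$$

The last term of (4.2) may be positive. Indeed, a constraint can leave $I(\cdot)$ and later return with a smaller slack, and this can happen infinitely often. The next three lemmas control that term.

Put $G_{ik}=\max_{i\le h\le k}\|u_h-u_i\|$. For fixed $i$, call $h>i$ *new* if $B_h$ differs from each of $B_i,\dots,B_{h-1}$. There are at most $2^l$ new indices.

We use Hoffman's theorem [11]: for each matrix $Q$ there is a constant $K$ such that, whenever $Qy\le q$ is solvable, the distance from any $y$ to its solution set is at most $K\|(Qy-q)_+\|$.

**LEMMA 4.3.** *For $i<k$,*

$$u_i^t(x_k-x_i)\le K\max\{G_{ih}\|e_m\|:i<h\le m<k,\ h\text{ new}\},\tag{4.4}$$

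*where the maximum of the empty set is zero.*

*Proof.* We first show that

$$y^t(x_k-x_h)\le K\|y\|\max_{h\le m<k}\|e_m\|\qquad\text{if }y\in N_{h-1}\text{ and }h<k.\tag{4.5}$$

Let $j\in B_{h-1}\subset I(x_h)$. If $j\in I(x_m)$ for all $h\le m<k$, then $a_j^t(x_k-x_h)\le0$. Otherwise let $m<k$ be the last index with $j\notin I(x_m)$. Then

$$s_j(x_k)\ge s_j(x_{m+1})\ge c-\|a_j\|\|e_m\|\ge s_j(x_h)-\|a_j\|\|e_m\|.$$

So in both cases $a_j^t(x_k-x_h)\le\|a_j\|\max_{h\le m<k}\|e_m\|$. Now write $y$ as a nonnegative combination of linearly independent vectors $a_j$, $j\in B_{h-1}$. The coefficients are at most $K\|y\|$, and (4.5) follows.

Next we construct vectors $y_h\in N_i\cap\dots\cap N_h$ for $h\ge i$, starting with $y_i=u_i$. If $h$ is not new, put $y_h=y_{h-1}$. If $h$ is new, let $N=N_i\cap\dots\cap N_{h-1}$ and consider the system

$$y\in N,\qquad y_{h-1}-y\in N,\qquad y\in N_h.$$

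This is a system of linear inequalities in $y$, and it has the solution $y=0$. The point $y=y_{h-1}$ satisfies the first two conditions, and its distance to $N_h$ is at most $\|y_{h-1}-u_h\|$. Only finitely many coefficient matrices occur. So Hoffman's theorem gives a solution $y_h$ with $\|y_{h-1}-y_h\|\le K\|y_{h-1}-u_h\|$.

Put $y_h'=y_{h-1}-y_h$. Then $y_h'\in N_i\cap\dots\cap N_{h-1}$ and

$$\|y_h'\|\le K\Big(G_{ih}+\sum_{i<r<h}\|y_r'\|\Big).$$

At most $2^l$ of these vectors are nonzero, and $G_{ih}$ is nondecreasing in $h$. Hence $\|y_h'\|\le KG_{ih}$.

Every vector in $N_r$ is orthogonal to $e_r$. Thus $y_{k-1}^t(x_k-x_i)=0$ and $(y_h')^t(x_h-x_i)=0$. Since $u_i=y_{k-1}+\sum_{i<h<k}y_h'$, we get

$$u_i^t(x_k-x_i)=\sum_{i<h<k,\ h\text{ new}}(y_h')^t(x_k-x_h).$$

Applying (4.5) to each term proves (4.4). ∎

**LEMMA 4.4.** *There are constants $K_0\ge1$ and $\omega>0$ such that*

$$E_{ik}+G_{ik}^2\le K_0\|e_i\|S_{ik}\qquad\text{for }i<k,\tag{4.6}$$

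$$\|e_m\|^{2+\omega}\le K_0^\omega\,E_{r,m+1}\,\|e_r\|^\omega\qquad\text{for }r\le m.\tag{4.7}$$

*Proof.* Fix $i$. Let $\Gamma_k=G_{ih}$, where $h$ is the last new index less than $k$. Let $\Gamma_k=0$ if there is no such index. By (4.4),

$$u_i^t(x_k-x_i)\le K\Gamma_kE_{ik}^{1/2}.$$

By (2.3) and (4.3),

$$\|u_k-u_i\|\le\|\nabla f(x_k)-\nabla f(x_i)\|+KE_{ik}^{1/2},\qquad v_i^t(x_k-x_i)\le K\|e_i\|S_{ik}.$$

Substituting in (4.2) and using Young's inequality, we obtain

$$E_{ik}+\|u_k-u_i\|^2\le K\big(\|e_i\|S_{ik}+\Gamma_k^2\big).\tag{4.8}$$

The right side is nondecreasing in $k$. So, after doubling $K$, we may replace $\|u_k-u_i\|$ by $G_{ik}$.

For $k$ up to and including the first new index, $\Gamma_k=0$, and (4.8) gives (4.6). Suppose that (4.6) holds with some constant $K'$ at a new index $h$. For $k>h$ up to and including the next new index, or for all $k>h$ if there is none,

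$$\Gamma_k^2=G_{ih}^2\le K'\|e_i\|S_{ik}.$$

Thus (4.8) extends (4.6) to these $k$ with a larger constant. At most $2^l$ extensions are needed, so the final constant $K_0$ does not depend on $i$.

To prove (4.7), fix $m$ and write $E_r=E_{r,m+1}$ and $S_r=S_{r,m+1}$. Let $\omega=1/(2K_0)$. For $r<m$, put $\xi=\|e_r\|/S_{r+1}$. Then

$$S_r/S_{r+1}=1+\xi,\qquad E_r/E_{r+1}=1+\|e_r\|^2/E_{r+1}.$$

If $\xi\ge1$, then $E_{r+1}\le S_{r+1}^2$ gives $E_r/E_{r+1}\ge1+\xi^2\ge1+\xi$. If $\xi<1$, then (4.6) gives $E_{r+1}\le E_r\le2K_0\|e_r\|S_{r+1}$, so $E_r/E_{r+1}\ge1+\omega\xi$. In both cases $E_r/E_{r+1}\ge(S_r/S_{r+1})^\omega$.

Multiplying these inequalities yields

$$E_r\ge\|e_m\|^2\big(S_r/\|e_m\|\big)^\omega.$$

By (4.6), $S_r\ge E_r/(K_0\|e_r\|)\ge\|e_m\|^2/(K_0\|e_r\|)$. This proves (4.7). ∎

**LEMMA 4.5.** *For $i<k$,*

$$u_i^t(x_k-x_i)\le\frac z6E_{ik}+K\|e_i\|^2.$$

*Proof.* Let $i<h\le m<k$. Put $r_0=i$. As long as such an index exists, let $r_{q+1}$ be the first $r\in(r_q,h]$ with $\|e_r\|\le\frac12\|e_{r_q}\|$. Let $r_p$ be the last index obtained, and put $r_{p+1}=h$.

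For $r_q\le r<r_{q+1}$ we have $\|e_r\|>\frac12\|e_{r_q}\|$. So (4.6) gives

$$G_{r_q,r_{q+1}}^2\le K_0\|e_{r_q}\|S_{r_q,r_{q+1}}\le2K_0E_{ik}.$$

By the triangle inequality, $G_{ih}\le K(p+1)E_{ik}^{1/2}$.

On the other hand, $r_p\le m$ and $\|e_{r_p}\|\le2^{-p}\|e_i\|$. Hence (4.7) gives

$$\|e_m\|\le K\,E_{ik}^{1/(2+\omega)}\big(2^{-p}\|e_i\|\big)^{\omega/(2+\omega)}.$$

Put $\nu=\omega/(4+2\omega)$. Since $(p+1)2^{-2\nu p}$ is bounded in $p$, multiplication gives

$$G_{ih}\|e_m\|\le K\,E_{ik}^{1-\nu}\|e_i\|^{2\nu}.$$

The result follows from (4.4) and Young's inequality. ∎

**THEOREM 4.1.** *Suppose that $\{x_i\}$ has an accumulation point $x^*$ and that $f$ is convex on a ball about $x^*$. Then $\sum_i\|x_{i+1}-x_i\|<\infty$, the sequence converges to $x^*$, and $x^*$ is a $c$-KT point.*

*Proof.* Convergence follows from Lemma 4.2, and the $c$-KT property from Lemma 3.2. After finitely many iterates are discarded, (4.2) and Lemma 4.5 give

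$$v_i^t(x_k-x_i)\ge\frac z6E_{ik}-K\|e_i\|^2\qquad\text{for all }i<k.$$

Multiplying by $t_i\in[\tau,1/z]$ gives (4.1). Lemma 4.1 completes the proof. ∎

Lemma 4.1 also applies to the gradient projection method, whose limit solves P exactly.

**COROLLARY 4.1.** *Let $f$ be convex on $R^n$ with $L$-Lipschitz gradient, and let P have an optimal solution. Starting from a feasible point, let $x_{i+1}$ be the projection of $x_i-t_i\nabla f(x_i)$ on the feasible set. Suppose that, for positive constants $\tau,T,\sigma$,*

$$\tau\le t_i\le T,\qquad f(x_i)-f(x_{i+1})\ge\sigma\|x_{i+1}-x_i\|^2.$$

*Then the sequence has finite length and converges to an optimal solution. In particular, this holds for every constant step size $t\in(0,2/L)$.*

*Proof.* For feasible $y$, the projection inequality, convexity, and the Lipschitz condition give

$$e_i^t(y-x_{i+1})\ge-t_i\nabla f(x_i)^t(y-x_{i+1})\ge t_i\big[f_{i+1}-f(y)-\tfrac L2\|e_i\|^2\big].\tag{4.9}$$

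For optimal $y$, this implies $\|x_{i+1}-y\|^2\le\|x_i-y\|^2+TL\|e_i\|^2$. Since $\sum\|e_i\|^2<\infty$, the sequence is bounded. Then (4.9) shows that $f_i\to f(y)$.

For $y=x_k$ with $k>i$, we have $f_{i+1}-f_k\ge\sigma(E_{ik}-\|e_i\|^2)$. So (4.9) gives (4.1) with $\kappa=\tau\sigma$ and $M=\tau\sigma+TL/2$, and Lemma 4.1 applies.

A constant step size $t<2/L$ satisfies the decrease condition with $\sigma=1/t-L/2$. ∎

## 5. EVENTUAL ACCEPTANCE OF THE FIRST TRIAL STEP

We return to the algorithm of Section 2, with an arbitrary $f$ of class $C^2$. The conclusion $k_i=0$ for large $i$ was obtained in [4, Theorem 4.2] for a sequence converging to a point that satisfies second order sufficiency conditions. Neither assumption is needed.

**THEOREM 5.1.** *If $\{x_i\}$ is bounded, then $\beta_i=1$ and $k_i=0$ for all large $i$. In particular, this holds under the hypotheses of Theorem 3.1 or Theorem 4.1.*

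*Proof.* By Lemma 3.2, $d_i\to0$ and $\beta_i=1$ for large $i$. The Hessian is uniformly continuous on bounded sets. Hence $\Delta_i=d_i^tH(x_i)d_i+o(\|d_i\|^2)$ and

$$f(x_i+\alpha_id_i)-f_i=-\alpha_i\pi_i+\tfrac12\alpha_i^2\big[\Delta_i+o(\|d_i\|^2)\big].\tag{5.1}$$

We claim that $\alpha_i\Delta_i\le\pi_i$ for large $i$. If test (2.1) passes, this follows from $\alpha_i\le\lambda_i=\pi_i/\Delta_i$.

Each failure of the test halves $\delta_i$, so all but finitely many failures occur with $\delta_i\le z$. At such a failure $\alpha_i=1$, and (2.4) gives $\Delta_i<z\|d_i\|^2\le\pi_i$. This proves the claim.

Since $\alpha_i\le1$ and $\|d_i\|^2\le\pi_i/z$, equation (5.1) now yields

$$f(x_i+\alpha_id_i)-f_i\le-\big(\tfrac12-o(1)\big)\alpha_i\pi_i.$$

Thus (2.2) holds with $k=0$ for all large $i$. ∎
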